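# How Effective Can Fine-Tuning Be? Minimax Rates for Approximately Shared Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua, Lei and Lee (2021) bound the target risk of fine-tuning when linear regression tasks lie close to a common $k$-dimensional subspace. We determine the minimax risk of this problem up to constants, for every input covariance. The cost of learning from the source tasks is smaller than in their bound by a factor of at least order $k$. It does not depend on the size of the task-specific residuals, and it vanishes as the number of tasks grows. The cost of fine-tuning is governed by the eigenvalue decay of the inputs. The rate is attained in polynomial time without knowledge of the rank, residual size, noise level or covariance, and the guarantee extends to tasks with far fewer samples than dimensions. Our lower bound also shows that a worst-case target needs a fine-tuning radius $\sqrt k$ times the residual size, a factor missing from the earlier rates.

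## 1 Introduction

Methods such as MAML (Finn et al., 2017) learn a representation with the expectation that it will be adjusted for each new task. Chua, Lei and Lee (2021) proposed a statistical model for this practice. In its linear form, task $t$ has regression vector $Bw_t+\delta_t$, where $B\in\mathbb R^{d\times k}$ is shared and $\|\delta_t\|\le\delta_0$. The learner sees $n_{\mathrm S}$ samples from each of $T$ source tasks and $n_{\mathrm T}$ samples from a target task. For input covariance $\Sigma$ and noise variance $\sigma^2$, the few-shot rate they give for their algorithm AdaptRep is, up to logarithms,

$$
\frac{\sigma^2k}{n_{\mathrm T}}+\sigma\delta_0\sqrt{\frac{\operatorname{tr}\Sigma}{n_{\mathrm T}}}
+k\left(\frac{\sigma^2kd}{n_{\mathrm S}T}+\frac{\sigma^2k}{n_{\mathrm S}}+\sigma\delta_0\sqrt{\frac{\|\Sigma\|kd}{n_{\mathrm S}T}}+\sigma\delta_0\sqrt{\frac{\operatorname{tr}\Sigma}{n_{\mathrm S}}}\right). \tag{1}
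$$

Their source training assumes an oracle for a nonconvex problem.

Later work found sharp rates when the representation is shared exactly or the inputs are well conditioned. These results do not cover the example in which Chua et al. show fine-tuning to be useful, where $\delta_0=1$ and $\Sigma$ has condition number $d/k$.

We treat every covariance. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. For $n_{\mathrm S}\gtrsim d+\log T$, $n_{\mathrm T}\gtrsim d$ and $T\ge2k$, we show that the minimax risk in their model has order

$$
\min\left\{\frac{\sigma^2d}{n_{\mathrm T}},\ \ \frac{\sigma^2k}{n_{\mathrm T}}+\max_{j\le d}\min\Big\{\frac{\sigma^2j}{n_{\mathrm T}},\,k\delta_0^2\lambda_j\Big\}+\frac{\sigma^2k}{n_{\mathrm S}}\Big(\frac dT+\sqrt{\frac dT}\Big)\right\}. \tag{2}
$$

No logarithms or condition numbers are hidden in (2). The paper is arranged as follows.

- In Section 2, we fix notation and describe the learning problem.
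- In Sections 3.1–3.3, we introduce a spectral procedure, SpecTune, and bound its risk. Besides $n_{\mathrm S}\gtrsim d$, the bound covers two samples per source task when signals are bounded, and low-noise problems with $n_{\mathrm S}\ll d$. It does not require $n_{\mathrm T}\ge d$.
- In Section 3.4, we give the matching lower bound. We also show that the second term of (1) is too small for worst-case targets when $k$ is large. For average-case targets, we recover that term and improve it.
- In Section 4, we specialize the result to three examples. On the hard instance of Chua et al., the guarantee improves from $n_{\mathrm T}^{-1/2}$ to $n_{\mathrm T}^{-1}$.

### 1.1 Related Work

Exactly shared linear representations were analyzed by Du et al. (2021) and Tripuraneni et al. (2021). Iterative algorithms were given by Collins et al. (2021), Thekumparampil et al. (2021) and Ding et al. (2026). Niu et al. (2024) identified a two-term rate for subspace recovery and proved it optimal when all directions are comparably represented. Cai et al. (2026) removed that restriction. They assume exact sharing and known rank, and their sharp result for linear regression needs well-conditioned designs and $n_{\mathrm S}\gtrsim d$.

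For approximately shared representations, the closest works after Chua et al. are Duan and Wang (2023) and Tian et al. (2025). The latter gives a spectral method with a minimax guarantee for estimating the source tasks, as well as upper and lower bounds for transfer. Both take $n_{\mathrm S}\gtrsim d$ and treat the eigenvalues of $\Sigma$ as constants. Unlike us, they allow covariances that differ between tasks, and Tian et al. also allow outlier tasks. Sun et al. (2021) study wide representations under general covariances in a random-task model.

Several of our tools are borrowed.

- Multiplying independent estimates to remove the bias of a second-moment matrix is used by Kong et al. (2020), Duchi et al. (2022) and Niu et al. (2024).
- We correct pilot estimates by the usual debiasing step (e.g. Javanmard and Montanari, 2014), refine them on fresh samples as in alternating minimization, and select a model by a variant of the criterion of Mallows (1973).
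- Lemma A.3(b) is in the spirit of the one-sided perturbation bound of Cai and Zhang (2018).
- The max–min term in (2) has the form of the classical risk over an ellipsoid (Pinsker, 1980; Donoho et al., 1990).
- Niu et al. and Cai et al. also randomize the heads in their lower bounds.

## 2 General Setting

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For $M\succeq0$, let $\|u\|_M^2=u^\top Mu$, with associated distance $\operatorname{dist}_M$. The $i$th largest singular value and eigenvalue are $\sigma_i(\cdot)$ and $\lambda_i(\cdot)$. We abbreviate $\lambda_j=\lambda_j(\Sigma)$ and set $\lambda_{d+1}=0$. The orthogonal projection onto $V$ is $P_V$, and $P_V^\perp=I-P_V$.

Positive constants $c,C$, and those implicit in $\lesssim$, depend only on the sub-Gaussian parameter $\rho$ below. For a failure probability $\zeta$, put $\iota=\log(e/\zeta)$.

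### 2.2 Problem Setting

Tasks $1,\dots,T$ are sources and task $T+1$ is the target. A sample from task $t$ is

$$x\sim p,\qquad y=x^\top\theta_t+\sigma g,$$

where $\sigma>0$ and $g\sim N(0,1)$ is independent of $x$. All samples are independent. Writing $\theta^*=\theta_{T+1}$, the excess squared loss of an estimate $\hat\theta$ on the target is $\|\hat\theta-\theta^*\|_\Sigma^2$.

## 3 SpecTune in the Linear Setting

### 3.1 Statistical Assumptions

**Assumption 3.1 (Inputs).** The distribution $p$ has mean zero and covariance $\Sigma\succ0$. For all $z$, $\ \mathbb E\exp\langle z,\Sigma^{-1/2}x\rangle\le\exp(\rho^2\|z\|^2/2)$.

**Assumption 3.2 (Approximate sharing and diversity).** For some $B\in\mathbb R^{d\times k}$ with $1\le k\le d$, and all $t\le T+1$,

$$\theta_t=Bw_t+\delta_t,\qquad\|w_t\|\le1,\qquad\|\delta_t\|\le\delta_0 .$$

The source heads $W=[w_1,\dots,w_T]$ satisfy $WW^\top/T\succeq I_k/L$.

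Taking traces gives $L\ge k$. After rescaling $B$ by a constant, the model of Chua et al. is the case $L\asymp k$. The next assumption is optional, since it says nothing when $(R,s)=(\infty,0)$.

**Assumption 3.3 (Scale).** We have $\|\theta_t\|_\Sigma\le R$ for all $t\le T+1$, and $\sigma_k(\Sigma^{1/2}B)\ge s$. Here $R\in[\sigma,\infty]$, $s\le R/2$, and either $s=0$ or $s\ge56\,\delta_0\sqrt{L\lambda_1}$.

### 3.2 Training Procedure

**(Source training)** This step takes pilot estimates $\tilde\theta_1,\dots,\tilde\theta_T$ and two fresh batches $(X_t,y_t)$, $(X_t',y_t')$ of $m$ samples per task. Let $\hat\Sigma$ be the empirical second-moment matrix of these $2mT$ inputs. Set

$$
u_t=\hat\Sigma^{1/2}\tilde\theta_t+\tfrac1m\hat\Sigma^{-1/2}X_t^\top(y_t-X_t\tilde\theta_t),\qquad
\hat M=\frac1{2T}\sum_{t=1}^T\big(u_tu_t'^\top+u_t'u_t^\top\big),
$$

where $u_t'$ is computed in the same way from the second batch. For $0\le j\le d$, let $F_j$ be the span of the top $j$ eigenvectors of $\hat\Sigma$ and the top $\min\{2j,d\}$ eigenvectors of $\hat M$. The output is the chain of subspaces $V_j=\hat\Sigma^{-1/2}F_j$. It satisfies

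$$\{0\}=V_0\subseteq V_1\subseteq\dots\subseteq V_d=\mathbb R^d,\qquad\dim V_j\le3j. \tag{3}$$

An element of $V_j$ is a head applied to a learned representation of width $2j$, plus a fine-tuning vector in the top $j$ principal directions of the inputs. The procedure does not try to separate $B$ from the residuals. Residuals may dominate the leading eigenvectors of $\hat M$, and the extra width leaves room for both.

**(Target training)** Given $n$ samples $(X,y)$, let $J=\min\{d,\lfloor c_0n\rfloor\}$, where $c_0\le1/12$ is a small constant. Let $P_j$ project onto $XV_j$, and put

$$\hat\sigma^2=\tfrac1n\|y-P_Jy\|^2,\qquad\hat\jmath\in\operatorname*{argmin}_{0\le j\le J}\ \|y-P_jy\|^2+144\,\hat\sigma^2j .$$

Return the least squares fit $\hat\theta$ over $V_{\hat\jmath}$. On the target task, $n=n_{\mathrm T}$.

**(Pilots)** We consider three choices.

- **(A)** Use ordinary least squares on $\lfloor n_{\mathrm S}/2\rfloor$ samples per task, and take $m=\lfloor n_{\mathrm S}/4\rfloor$.
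- **(B)** Use $\tilde\theta_t=0$, and take $m=\lfloor n_{\mathrm S}/2\rfloor$.
- **(C)** Start from zero and run $K$ rounds, each with three fresh batches of $m'=\lfloor n_{\mathrm S}/(6K)\rfloor$ samples per task. A round runs source training on two batches. It then obtains new pilots by running target training on the third batch of each source task. The final source training step takes $m=\lfloor n_{\mathrm S}/4\rfloor$.

Only eigendecompositions and least squares fits are needed. None of $k,\delta_0,L,s,\sigma,\Sigma$ is an input. Choice (C) requires the number of rounds.

### 3.3 Performance Bound

For an effective noise level $v>0$, define

$$
\begin{aligned}
r_{\mathrm S}(v)&=\frac{Lv^2d}{n_{\mathrm S}T}+\frac{q^2}{q+s^2},\qquad\text{where } q=\frac{Lv^2}{n_{\mathrm S}}\sqrt{\frac dT},\\
r_{\mathrm T}&=\frac{\sigma^2k}{n_{\mathrm T}}+\max_{1\le j\le d}\min\Big\{\frac{\sigma^2j}{n_{\mathrm T}},\,L\delta_0^2\lambda_j\Big\},\\
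r^*&=\min\Big\{r_{\mathrm T}+r_{\mathrm S}(\sigma),\ \frac{\sigma^2d}{n_{\mathrm T}},\ R^2\Big\}.
\end{aligned}
$$

For $L\asymp k$ and $(R,s)=(\infty,0)$, the rate $r^*$ is (2).

**Theorem 3.1 (Upper bound).** Let Assumptions 3.1–3.3 hold. Let $\zeta\in[e^{-3d},1/2]$, $n_{\mathrm T}\ge C\iota$ and $n_{\mathrm S}T\ge Cd$. According to the choice of pilots, assume the following.

- **(A)** $n_{\mathrm S}\ge C(d+\log T)$. Set $v=\sigma$.
- **(B)** $R<\infty$ and $n_{\mathrm S}\ge2$. Set $v^2=(\sigma^2+R^2)\big(1+\log(eT/\zeta)/n_{\mathrm S}\big)$.
- **(C)** $K\ge\max\{1,\log_2(R/\sigma)\}$ and $n_{\mathrm S}\ge CK\big(j_0+L+\iota'+L(d+\iota')/T\big)$. Here $\iota'=\log(eTK/\zeta)$, and $j_0$ is the least $j\ge k$ with $L\delta_0^2\lambda_{j+1}\le\sigma^2$. Set $v=\sigma$.

Then, with probability at least $1-\zeta$,

$$
\|\hat\theta-\theta^*\|_\Sigma^2\lesssim\min_{k\le j\le J}\Big\{\frac{\sigma^2j}{n_{\mathrm T}}+L\delta_0^2\lambda_{j+1}\Big\}+r_{\mathrm S}(v)+\frac{\sigma^2\iota}{n_{\mathrm T}}, \tag{4}
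$$

where an empty minimum is $\infty$. On the same event, the risk is $\lesssim R^2+\sigma^2\iota/n_{\mathrm T}$, and it is $\lesssim\sigma^2d/n_{\mathrm T}$ if $J=d$.

Suppose instead that the target is drawn at random, independently of the source data, with $\mathbb E\,w_{T+1}w_{T+1}^\top\preceq I_k/k$. Then, with probability at least $0.99-\zeta$, (4) holds with $L\delta_0^2$ replaced by $(L/k)\delta_0^2$.

The proof is in Appendix A. Taking $L\asymp k$ and $v=\sigma$, we compare the result with (1).

1. The source term is at most a constant times $\sigma^2kd/(n_{\mathrm S}T)+\sigma^2k/n_{\mathrm S}$. This saves a factor of $k$, and both source terms involving $\delta_0$ disappear.
2. For fixed $n_{\mathrm S}$, the source term decreases to zero with $T$. The source term of (1) never falls below $\sigma^2k^2/n_{\mathrm S}$. Under (B), $r_{\mathrm S}(v)\to0$ as $T\to\infty$ even if $n_{\mathrm S}=2$.
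3. For random targets, the fine-tuning cost is $\max_j\min\{\sigma^2j/n_{\mathrm T},\delta_0^2\lambda_j\}$ when $J=d$. Since $j\lambda_j\le\operatorname{tr}\Sigma$, this never exceeds the second term of (1). It can be polynomially smaller (Section 4).

### 3.4 Hard Cases for Every Learner

**Theorem 3.2 (Lower bound).** Fix any $p$ satisfying Assumption 3.1, and any $R,s$ allowed by Assumption 3.3. Let $T\ge2k$, $L\ge6k$ and $n_{\mathrm S},n_{\mathrm T}\ge1$. For every estimator, even one that knows $p$ and all of these parameters, there are tasks satisfying Assumptions 3.2 and 3.3 for which

$$\mathbb P\big(\|\hat\theta-\theta^*\|_\Sigma^2\ge c\,r^*\big)\ge1/2 .$$

The source heads in the construction have $\|w_t\|^2\asymp k/L$. They therefore have norm $\Theta(1)$ when $L\asymp k$, as Chua et al. require.

**Corollary 3.3 (Minimax rate).** Suppose the conditions of both theorems hold with $\zeta=0.1$ and $v\lesssim\sigma$. Suppose also that $r^*\le c_0\sigma^2$ or $R\lesssim\sigma$. Then SpecTune has risk $\lesssim r^*$ with probability at least $0.9$, so $r^*$ is the minimax rate.

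The condition $r^*\le c_0\sigma^2$ is automatic when $n_{\mathrm T}\ge d/c_0$. The condition $v\lesssim\sigma$ always holds under (A) and (C). It holds under (B) when $R\lesssim\sigma$ and $n_{\mathrm S}\gtrsim\log T$.

The factor $L$ in front of $\delta_0^2$ arises because $B$ is not identifiable. A column of $B$ can be tilted by $\sqrt L\,\delta_0$, up to a constant, while the residuals keep every source task unchanged. This remains true under the usual normalizations.

**Proposition 3.4.** Let $p=N(0,I_d)$, $d\ge2k$ and $k\delta_0^2\le1/4$. Let $k$ be a power of two that divides $T$. Restrict Assumption 3.2 to $L=4k/3$, $B^\top B=I_k$, $B^\top\delta_t=0$ and $\|w_t\|^2\ge3/4$. For every $n_{\mathrm S}$, every estimator has risk at least $c\min\{k\delta_0^2,\sigma^2d/n_{\mathrm T}\}$ with probability at least $1/2$ on some such instance.

Take $d\ge k^2$, $n_{\mathrm T}\ge4\sigma^2d$ and $\delta_0^2=\sigma^2d/(kn_{\mathrm T})$. The lower bound is then $c\sigma^2d/n_{\mathrm T}$. As $n_{\mathrm S}\to\infty$, however, (1) tends to a limit of at most $2\sigma^2d/(\sqrt k\,n_{\mathrm T})$. Hence (1) cannot hold for every target with a constant independent of $k$. Where (1) is of smaller order than (2), no estimator attains it in the worst case.

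The results of this subsection are proved in Appendix B.

## 4 Case Studies

### 4.1 The Instance That Defeats Frozen Representations

In Section 3.4 of Chua et al., $\Sigma$ has $k$ eigenvalues equal to $1$ and the rest equal to $k/d$. Moreover $\delta_0=1$ and $\|\theta_t\|_\Sigma^2=3/2$. Take $k,L,\sigma\asymp1$, $n_{\mathrm S}T\gtrsim d^2$ and $n_{\mathrm S}\ge n_{\mathrm T}\asymp d$. They give a lower bound of order $1$ for a frozen representation of width $k$, and an upper bound of order $n_{\mathrm T}^{-1/2}$ for AdaptRep.

If $\log T\lesssim d$, then (4) with pilots (B), $s=0$ and $j=k$ gives risk $O(1/n_{\mathrm T})$.

### 4.2 Polynomial Eigenvalue Decay

Suppose $\lambda_j\le j^{-a}$ with $a>1$. Bounding the minimum in $r_{\mathrm T}$ by a weighted geometric mean gives

$$r_{\mathrm T}\le\frac{\sigma^2k}{n_{\mathrm T}}+(L\delta_0^2)^{\frac1{a+1}}\Big(\frac{\sigma^2}{n_{\mathrm T}}\Big)^{\frac a{a+1}} .$$

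The exponent $a/(a+1)$ exceeds the exponent $1/2$ in (1).

### 4.3 Exactly Shared Representations

When $\delta_0=0$, every $s\le R/2$ is allowed. For $s,\sigma,R\asymp1$,

$$r_{\mathrm S}(\sigma)\lesssim\frac{Ld}{n_{\mathrm S}T}+\frac{L^2d}{n_{\mathrm S}^2T}.$$

This is the square of the subspace recovery rate of Niu et al. and Cai et al., with $1/L$ as the strength of the weakest direction. Pilots (B) attain it as a transfer cost, without logarithmic loss, once $n_{\mathrm S}\gtrsim\log T$. The rank may be unknown, and the common design may be any sub-Gaussian distribution.

For low noise and $L\asymp k$, pilots (C) attain $r_{\mathrm S}(\sigma)$ once $n_{\mathrm S}\gtrsim K(k+\iota'+kd/T)$, where $K$ is logarithmic in $R/\sigma$.

## 5 Conclusion

We have found the minimax target risk for approximately shared linear representations under an arbitrary common input covariance, together with an efficient procedure that attains it.

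Some cases remain open. For $n_{\mathrm S}\ll\log T$ and $R\asymp\sigma$, our upper and lower bounds differ by logarithmic factors. For $0<s<56\,\delta_0\sqrt{L\lambda_1}$ we only have the upper bound for $s=0$, and we prove no lower bound for random targets. We also do not address the results of Chua et al. for nonlinear function classes.

## Appendix A. Proof of Theorem 3.1

We first show that the subspaces $V_j$ approximate every admissible task. We then show that target training performs as well as the best subspace in the chain.

Facts (F1)–(F5) are stated in Appendix C. When we intersect a bounded number of events, we divide $\zeta$ by that number without comment, since this changes only constants.

### A.1 Source Guarantees

In this subsection, $\zeta\in(0,1/2]$ is arbitrary. The pilots are fixed and satisfy $\|\tilde\theta_t-\theta_t\|_\Sigma\le h$ for all $t\le T$. For a sufficiently large constant $C_*$, put

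$$
D=d+\iota,\qquad\bar v^2=(\sigma^2+h^2)\Big(1+\frac{\log(eT/\zeta)}m\Big),
$$

$$
\alpha=\frac{C_*\bar v^2D}{mT},\qquad\gamma=\frac{C_*\bar v^2}m\sqrt{\frac DT},\qquad\tau=\alpha+\gamma .
$$

We assume $mT\ge CD$. Let $\varepsilon_t=y_t-X_t\tilde\theta_t$ and

$$\xi_t=\tfrac1m\Sigma^{-1/2}X_t^\top\varepsilon_t-\Sigma^{1/2}(\theta_t-\tilde\theta_t),\qquad\Xi=[\xi_1,\dots,\xi_T].$$

Define $\xi_t'$ and $\Xi'$ from the second batches. These $2T$ vectors are independent and centered.

**Lemma A.1 (Noise on a fixed row space).** Let $\Pi\in\mathbb R^{T\times\ell}$ be fixed with orthonormal columns. With probability at least $1-\zeta$,

$$\|\Xi\Pi\|\lesssim\bar v\sqrt{(D+\ell)/m}.$$

*Proof.* The entries of $\varepsilon_t$ are independent, with $\psi_2$-norm $\lesssim(\sigma^2+h^2)^{1/2}\le\bar v$. By (F5), the event $G_t=\{\|\varepsilon_t\|^2\le C_1m\bar v^2\}$ fails with probability at most $\zeta/(eT)$.

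Fix a unit vector $z$ and let $Z=\langle z,\xi_t\rangle$. This is an average of $m$ independent centered variables with $\psi_1$-norm $\lesssim\bar v$, so $\mathbb EZ^2\lesssim\bar v^2/m$. We claim that for all $b>0$,

$$\mathbb P(|Z|>b,\ G_t)\le2\exp(-cmb^2/\bar v^2). \tag{5}$$

Let $C_2\ge2$ be a large constant. For $b\le C_2\bar v$, the claim is Bernstein's inequality (F2). For $b>C_2\bar v$, note that on $G_t$, Cauchy–Schwarz gives

$$|Z|\le\bar v\sqrt{C_1/m}\,\|X_t\Sigma^{-1/2}z\|+\bar v.$$

Thus $|Z|>b$ forces $\|X_t\Sigma^{-1/2}z\|^2>mb^2/(4C_1\bar v^2)$. For large $C_2$, (F5) bounds the probability of this event by $\exp(-cmb^2/\bar v^2)$. This proves (5).

Let $\bar\xi_t=\xi_t1_{G_t}-\mathbb E[\xi_t1_{G_t}]$, and let $\bar\Xi$ have these columns. They are independent and centered. By (5), their marginals along unit vectors have $\psi_2$-norm $\lesssim\bar v/\sqrt m$. By (F2), the same bound holds for $z^\top\bar\Xi\Pi z'$ when $z,z'$ are unit vectors. A union bound over the nets of (F3) gives $\|\bar\Xi\Pi\|\lesssim\bar v\sqrt{(D+\ell)/m}$ with probability at least $1-\zeta/2$.

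Finally,

$$|\mathbb E[Z1_{G_t}]|=|\mathbb E[Z1_{G_t^c}]|\le\big(\mathbb EZ^2\cdot\mathbb P(G_t^c)\big)^{1/2}\lesssim\bar v/\sqrt{mT}.$$

Hence $\|\Xi-\bar\Xi\|_F\lesssim\bar v/\sqrt m$ on $\bigcap_tG_t$. ∎

Set $H=\hat\Sigma^{-1/2}\Sigma^{1/2}$. Substitution gives $u_t=\beta_t+H\xi_t$ and $u_t'=\beta_t+H\xi_t'$, where

$$\beta_t=\hat\Sigma^{1/2}\theta_t+b_t,\qquad b_t=\hat\Sigma^{-1/2}(\Sigma-\hat\Sigma)(\theta_t-\tilde\theta_t).$$

Let $Y=[\beta_1,\dots,\beta_T]$ and $M=YY^\top/T$. The next bound is relative to $M$, which keeps the size of $B$ out of the final rate.

**Lemma A.2 (Relative perturbation).** With probability at least $1-\zeta$, we have $\frac12\Sigma\preceq\hat\Sigma\preceq\frac32\Sigma$ and $\max_t\|b_t\|^2\le\alpha$, and for all $z,z'$,

$$|z^\top(\hat M-M)z'|\le\sqrt\alpha\,\big(\|z\|\|z'\|_M+\|z\|_M\|z'\|\big)+\tau\|z\|\|z'\|. \tag{6}$$

In particular,

$$\tfrac12M-3\tau I\preceq\hat M\preceq\tfrac32M+3\tau I. \tag{7}$$

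*Proof.* By (F1), $E=I-\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ satisfies $\|E\|\le C\sqrt{D/(mT)}\le1/2$. This gives the first claim and $\|H\|^2\le2$. The second claim follows from $b_t=HE\Sigma^{1/2}(\theta_t-\tilde\theta_t)$.

The matrix $Y$ is random, but its rows lie in the span of the rows of $[\theta_t]_{t\le T}$ and $[\tilde\theta_t]_{t\le T}$. This is a fixed subspace of $\mathbb R^T$ of dimension at most $2d$. Let $\Pi$ be an orthonormal basis for it. Then $Y=Y\Pi\Pi^\top$, so

$$\tfrac1T|z^\top H\Xi Y^\top z'|\le\sqrt{2/T}\,\|\Xi\Pi\|\,\|z\|\,\|z'\|_M\le\sqrt\alpha\,\|z\|\|z'\|_M$$

by Lemma A.1. The same holds for $\Xi'$.

Next, let $\Pi'$ be an orthonormal basis of the row space of $\Xi'$. It has at most $d$ columns and is independent of $\Xi$. Apply Lemma A.1 to $\Xi\Pi'$, conditionally on $\Xi'$, and to $\Xi'I_T$. This gives

$$\tfrac1T\|H\Xi\Xi'^\top H^\top\|\le\tfrac2T\|\Xi\Pi'\|\|\Xi'\|\le\frac{C\bar v^2\sqrt{D(D+T)}}{mT}\le\tau .$$

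Now (6) follows from

$$2T(\hat M-M)=H(\Xi+\Xi')Y^\top+Y(\Xi+\Xi')^\top H^\top+H(\Xi\Xi'^\top+\Xi'\Xi^\top)H^\top .$$

For (7), take $z'=z$ and use $2\sqrt\alpha\|z\|\|z\|_M\le\frac12\|z\|_M^2+2\alpha\|z\|^2$. ∎

The rest of this subsection is deterministic on the event of Lemma A.2. Write $Y/\sqrt T=A+N$, where

$$A=\hat\Sigma^{1/2}BW/\sqrt T,\qquad N=[\hat\Sigma^{1/2}\delta_t+b_t]_{t\le T}/\sqrt T .$$

Fix $k\le j\le d$. Let $Q$ project onto the orthogonal complement of the top $j$ eigenvectors of $\hat\Sigma$. Since $\lambda_i(\hat\Sigma)\le\frac32\lambda_i$ for every $i$,

$$\omega:=\|QN\|_F^2\le3\delta_0^2\lambda_{j+1}+2\alpha,\qquad\|N\|^2\le3\delta_0^2\lambda_1+2\alpha. \tag{8}$$

**Lemma A.3 (Signal outside $F_j$).** Let $z_1,\dots,z_\ell$ be orthonormal and orthogonal to $F_j$.

(a) We have $\sum_i\|A^\top z_i\|^2\lesssim\omega+\ell\tau$.

(b) If $\sigma_k(A)^2\ge\Lambda>0$ and $\max\{\|N\|^2,\tau\}\le\Lambda/256$, then $\sum_i\|A^\top z_i\|^2\lesssim\omega+\ell(\alpha+\tau^2/\Lambda)$.

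*Proof.* Since $Qz_i=z_i$, we have $\sum_i\|N^\top z_i\|^2\le\omega$.

(a) The matrix $A+(I-Q)N$ has rank at most $k+j\le2j$. By the Eckart–Young theorem, $\sum_{i>2j}\lambda_i(M)\le\omega$. The $z_i$ are orthogonal to the top $2j$ eigenvectors of $\hat M$, so Ky Fan's principle and (7) give

$$\sum_iz_i^\top\hat Mz_i\le\sum_{i=1}^\ell\lambda_{2j+i}(\hat M)\le\tfrac32\omega+3\ell\tau .$$

The other side of (7) then gives $\sum_i\|z_i\|_M^2\le3\omega+12\ell\tau$. Conclude with $\|A^\top z_i\|\le\|z_i\|_M+\|N^\top z_i\|$.

(b) Let $S\subseteq F_j$ be the span of the top $k$ eigenvectors of $\hat M$. Weyl's inequality gives $\lambda_k(M)\ge\Lambda/2$, so $\lambda_k(\hat M)\ge\Lambda/5$ by (7). For a unit vector $z'\in S$, (7) yields

$$\|z'\|_M^2\ge\tfrac23(\Lambda/5-3\tau)\ge\Lambda/9,$$

and hence $\|A^\top z'\|\ge\sqrt\Lambda/3-\|N\|\ge\sqrt\Lambda/4$. As $A$ has rank $k$, the map $A^\top$ sends $S$ onto the whole range of $A^\top$.

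Fix $z=z_i$, and put $a=\|A^\top z\|$ and $b=\|N^\top z\|$. Choose $z'\in S$ with $A^\top z'=A^\top z$. Then

$$\|z'\|\le4a/\sqrt\Lambda,\qquad\|N^\top z'\|\le a/4,\qquad\|z'\|_M\le5a/4,\qquad\|z\|_M\le a+b .$$

Consequently,

$$z^\top Mz'=\langle A^\top z+N^\top z,\ A^\top z+N^\top z'\rangle\ge\tfrac34a^2-\tfrac54ab .$$

On the other hand, $z^\top\hat Mz'=0$, because $S$ is invariant under $\hat M$. By (6) and $\alpha\le\Lambda/256$,

$$z^\top Mz'\le\tfrac54a\sqrt\alpha+\tfrac14a(a+b)+4a\tau/\sqrt\Lambda .$$

Together these give $a\le3b+\frac52\sqrt\alpha+8\tau/\sqrt\Lambda$. Square and sum over $i$. ∎

**Lemma A.4 (Transfer).** Put $\eta=L\alpha+(L\gamma)^2/(L\gamma+s^2)$. On the event of Lemma A.2, for all $k\le j\le d$, $\|w\|\le1$ and $\|\delta\|\le\delta_0$,

$$\operatorname{dist}_\Sigma^2(Bw+\delta,V_j)\lesssim L\delta_0^2\lambda_{j+1}+\eta .$$

If $(w,\delta)$ is random with $\mathbb Eww^\top\preceq I_k/k$, the mean of the left side over $(w,\delta)$ is $\lesssim(L/k)\delta_0^2\lambda_{j+1}+\eta$.

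*Proof.* Let $\Lambda=s^2/(2L)$. Then $\sigma_k(A)^2\ge\Lambda$ and $\eta/L\asymp\alpha+\gamma^2/(\gamma+\Lambda)$. We claim that for orthonormal $z_1,\dots,z_\ell\perp F_j$,

$$\sum_i\|A^\top z_i\|^2\lesssim\omega+\ell\eta/L. \tag{9}$$

Suppose first that $\tau>\Lambda/1024$. Then either $\tau\le2\alpha$, or $\tau\le2\gamma$ and $\gamma>\Lambda/2048$. In both cases $\tau\lesssim\eta/L$, and Lemma A.3(a) gives (9).

Otherwise $s>0$, so Assumption 3.3 gives $3\delta_0^2\lambda_1\le\Lambda/512$. By (8), Lemma A.3(b) applies. Since $\alpha,\gamma\le\Lambda$, we have $\tau^2/\Lambda\le2\alpha+4\gamma^2/(\gamma+\Lambda)$, and (9) follows again.

Let $G=P_{F_j}^\perp\hat\Sigma^{1/2}B$. For $z\perp F_j$, diversity gives

$$\|G^\top z\|^2=\|B^\top\hat\Sigma^{1/2}z\|^2\le L\|A^\top z\|^2.$$

At most $k$ left singular vectors of $G$ have nonzero singular values, and they are orthogonal to $F_j$. Applying (9) to the first of them, and then to all of them, gives

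$$\|G\|^2\lesssim L\omega+\eta,\qquad\|G\|_F^2\lesssim L\omega+k\eta .$$

Finally,

$$\operatorname{dist}_\Sigma^2(Bw+\delta,V_j)\le2\|P_{F_j}^\perp\hat\Sigma^{1/2}(Bw+\delta)\|^2\le4\|Gw\|^2+6\delta_0^2\lambda_{j+1}.$$

Use $\|Gw\|\le\|G\|$ or $\mathbb E\|Gw\|^2\le\|G\|_F^2/k$, together with (8) and $L\ge k$. ∎

### A.2 Target Guarantees

**Lemma A.5 (Oracle inequality).** Fix a chain satisfying (3), a vector $\theta\in\mathbb R^d$ and $\zeta\in(0,1/2]$. Run target training on $n\ge C\iota$ samples from the task $\theta$. With probability at least $1-\zeta$,

$$\|\hat\theta-\theta\|_\Sigma^2\lesssim\min_{0\le j\le J}\Big\{\operatorname{dist}_\Sigma^2(\theta,V_j)+\frac{\sigma^2(j+\iota)}n\Big\}.$$

*Proof.* Let $j$ attain the minimum. Let $\bar\theta\in V_j$ be closest to $\theta$ in $\|\cdot\|_\Sigma$, and put $b=\|\theta-\bar\theta\|_\Sigma$. Write $y=X\bar\theta+f+\sigma g$, where $f=X(\theta-\bar\theta)$ and $g\sim N(0,I_n)$. For small $c_0$, the following hold together with probability at least $1-\zeta$.

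- By (F1), $\|Xu\|^2\ge\frac n2\|u\|_\Sigma^2$ for all $u\in V_J$, and $\|f\|^2\le2nb^2$.
- By (F4) with $x=i+\iota$ and a union bound, $\|P_ig\|^2\le9i+3\iota$ for all $i\le J$.
- By (F4) and $\operatorname{rank}P_J\le n/4$, we have $n/2\le\|(I-P_J)g\|^2\le2n$.

Since $n\hat\sigma^2=\|(I-P_J)(f+\sigma g)\|^2$, it follows that

$$\hat\sigma^2\le4\sigma^2+4b^2,\qquad\sigma^2\le4\hat\sigma^2+8b^2. \tag{10}$$

Let $\Delta=X(\hat\theta-\bar\theta)$, which lies in $XV_{\max\{j,\hat\jmath\}}$. By the definition of $\hat\jmath$,

$$
\begin{aligned}
\|\Delta\|^2&\le2\langle\Delta,f+\sigma g\rangle+144\hat\sigma^2(j-\hat\jmath)\\
&\le\tfrac12\|\Delta\|^2+4\|f\|^2+4\sigma^2\|P_{\max\{j,\hat\jmath\}}g\|^2+144\hat\sigma^2(j-\hat\jmath)\\
&\le\tfrac12\|\Delta\|^2+8nb^2+36\sigma^2(j+\hat\jmath)+12\sigma^2\iota+144\hat\sigma^2(j-\hat\jmath).
\end{aligned}
$$

By (10), $36\sigma^2\hat\jmath\le144\hat\sigma^2\hat\jmath+288nb^2$ and $\hat\sigma^2j\le4\sigma^2j+4nb^2$. Hence $\|\Delta\|^2\lesssim nb^2+\sigma^2(j+\iota)$. Conclude with $\|\hat\theta-\bar\theta\|_\Sigma^2\le2\|\Delta\|^2/n$ and the triangle inequality. ∎

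### A.3 Deducing Theorem 3.1

We first check that $\bar v\lesssim v$ in the final source training step, with probability at least $1-\zeta$. Note that $\iota\le4d$.

**(A)** Apply (F1) and (F4) to each task at level $\zeta/T$. The least squares pilots then satisfy

$$\|\tilde\theta_t-\theta_t\|_\Sigma^2\lesssim\sigma^2\big(d+\log(eT/\zeta)\big)/n_{\mathrm S}\lesssim\sigma^2 .$$

Also $m\gtrsim\log(eT/\zeta)$, so $\bar v\lesssim\sigma$.

**(B)** Take $h=R$, and note that $m\asymp n_{\mathrm S}$.

**(C)** Take $h_0=R$, and suppose that all pilot errors after round $i$ are at most $h_i$. Condition on the past. Apply Lemma A.4 at level $\zeta/K$, and then Lemma A.5 to each source task at level $\zeta/(KT)$, both with $j=j_0$. The condition on $n_{\mathrm S}$ ensures that $j_0\le c_0m'$, $m'\ge C\iota'$ and $m'T\ge C(d+\iota')$, so both lemmas apply.

Use $\eta\le L(\alpha+\gamma)$ and $\sqrt x\le1+x$. Every new squared pilot error is at most

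$$C\sigma^2+C(\sigma^2+h_i^2)\,\frac{L\big(1+(d+\iota')/T\big)}{m'}\le C'\sigma^2+\frac{h_i^2}4=:h_{i+1}^2 .$$

The inequality holds once the constant in condition (C) is large enough. Thus $h_K^2\le\frac43C'\sigma^2+4^{-K}R^2\lesssim\sigma^2$. Since $m\ge m'\ge\iota'$, we get $\bar v\lesssim\sigma$.

Now condition on the pilots, which are independent of the remaining samples. Since $m\asymp n_{\mathrm S}$, $D\asymp d$ and $\bar v\lesssim v$, Lemma A.4 holds with $\eta\lesssim r_{\mathrm S}(v)$. Condition on all source data and apply Lemma A.5 to the target. The indices $k\le j\le J$ give (4). The indices $j=0$ and $j=d$ give the other two bounds.

For a random target, let $j$ minimize the claimed bound. Apply Markov's inequality to the second statement of Lemma A.4 at this $j$, and then apply Lemma A.5 conditionally on the target. ∎

## Appendix B. Proofs for Section 3.4

### B.1 Proof of Theorem 3.2

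**The source heads.** Let $a=\sqrt{3/L}$, and let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. Divide the source tasks into $\lfloor T/2\rfloor$ pairs and at most one singleton. Give group $l$ a sign $\varsigma_l$ and an index $i(l)$, where $i(l)$ cycles through $2,\dots,k$. The two heads in pair $l$ are

$$a\big(\varsigma_le_1\pm\sqrt k\,e_{i(l)}\big).$$

A singleton comes last and uses the plus sign. If $k=1$, omit the second summand.

Then $3k/L\le\|w_t\|^2\le6k/L\le1$. A pair contributes $2a^2(e_1e_1^\top+ke_{i(l)}e_{i(l)}^\top)$ to $WW^\top$. Since $\lfloor T/2\rfloor\ge k$, each index occurs in at least $\lfloor T/2\rfloor/(2k)$ pairs. For every choice of signs, it follows that

$$WW^\top\succeq a^2\lfloor T/2\rfloor I_k\succeq(T/L)I_k.$$

In Steps 1 and 2, all signs are $+1$.

**Step 1: the target head.** Let $r^2=\min\{\sigma^2k/n_{\mathrm T},R^2/4\}$ and $s'=\max\{s,r\}$. Let $U\in\mathbb R^{d\times k}$ consist of orthonormal eigenvectors of $\Sigma$ for its $k$ smallest eigenvalues. Take $B=s'\Sigma^{-1/2}U$, zero residuals, and $w_{T+1}=z/s'$ for $z\in\mathbb R^k$ with $\|z\|\le r$.

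All assumptions hold, and only the target data depend on $z$. The KL divergence from the model with $z=0$ is at most $n_{\mathrm T}r^2/(2\sigma^2)\le k/2$. Lemma C.1 gives the lower bound

$$c\min\{\sigma^2k/n_{\mathrm T},\ R^2\}. \tag{11}$$

If $d<2k$, this proves the theorem. Assume from now on that $d\ge2k$.

For $z\in\mathbb R^d$ with $U^\top z=0$ and $\|z\|\le R/2$, define

$$B_z=\Sigma^{-1/2}(sU+ze_1^\top),\qquad\theta^*=B_ze_1 .$$

The singular values of $\Sigma^{1/2}B_z$ lie in $[s,R]$. An estimate $\hat\theta$ yields the estimate $\Sigma^{1/2}\hat\theta-sUe_1$ of $z$, with error $\|\hat\theta-\theta^*\|_\Sigma$.

**Step 2: a tilt hidden by the residuals.** Fix $1\le j\le d-k$. Let $z$ range over the ball of radius $r$ in the span of the top $j$ eigenvectors of $\Sigma$, where

$$r^2=\min\{\sigma^2j/n_{\mathrm T},\ L\delta_0^2\lambda_j/3,\ R^2/4\}.$$

For $t\le T$, set $\delta_t=-a\Sigma^{-1/2}z$. Then $\|\delta_t\|\le ar/\sqrt{\lambda_j}\le\delta_0$, and $\theta_t=B_0w_t$ does not depend on $z$. The divergence from $z=0$ is at most $j/2$, so Lemma C.1 gives the lower bound $cr^2$.

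For $j>d-k$, the quantity $\min\{\sigma^2j/n_{\mathrm T},L\delta_0^2\lambda_j\}$ is at most twice its value at $d-k$. We therefore obtain the lower bound

$$c\min\Big\{\max_{j\le d}\min\{\sigma^2j/n_{\mathrm T},L\delta_0^2\lambda_j\},\ R^2\Big\}. \tag{12}$$

**Step 3: a tilt hidden by the noise.** Let $z$ range over the ball of radius $r$ in the orthogonal complement of $U$, which has dimension $d-k\ge d/2$. Take zero residuals and independent uniform signs. Let $\mathbb P_z$ be the law of all data, averaged over the signs.

Consider one group with stacked input matrix $X$, which has at most $2n_{\mathrm S}$ rows. Subtract the known contribution of columns $2,\dots,k$ of $B_z$ from its labels, and divide by $\sigma$. Given $X$, the result has the law $\mathsf M(\mu_z)$ of Lemma C.2, where

$$\mu_z=(a/\sigma)X\Sigma^{-1/2}(sUe_1+z).$$

Assumption 3.1 gives $\mathbb E\|X\Sigma^{-1/2}u\|^4\lesssim n_{\mathrm S}^2\|u\|^4$ for every $u$. Put $\phi=n_{\mathrm S}/(L\sigma^2)$. By Lemma C.2, Cauchy–Schwarz and independence of the groups,

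$$\mathrm{KL}(\mathbb P_z\|\mathbb P_0)\le\frac{n_{\mathrm T}r^2}{2\sigma^2}+CT\phi r^2\min\{1,\ \phi(s^2+r^2)\}. \tag{13}$$

At $v=\sigma$ we have $q^2=d/(\phi^2T)$. For a small constant $c_1\le1/4$, choose

$$r^2=c_1\min\Big\{\frac{\sigma^2d}{n_{\mathrm T}},\ R^2,\ \max\Big\{\frac d{\phi T},\frac{q^2}{q+s^2}\Big\}\Big\}.$$

If the inner maximum equals its first entry, the last term of (13) is at most $Cc_1d$. Otherwise $r^2\le q$, so $r^2(s^2+r^2)\le c_1q^2$, and the same bound holds. For small $c_1$, (13) is thus at most $d/4$. Lemma C.1 gives the lower bound

$$c\min\{r_{\mathrm S}(\sigma),\ \sigma^2d/n_{\mathrm T},\ R^2\}. \tag{14}$$

In each step, the error probability is at least $1/2$ on average over admissible instances, and hence on one of them. The largest of (11), (12) and (14) is at least $cr^*$. ∎

### B.2 Proof of Corollary 3.3

Since $R\ge\sigma$, we have $\sigma^2/n_{\mathrm T}\le r^*$, so the terms involving $\iota$ can be absorbed. If $r^*=R^2$, or if $r^*>c_0\sigma^2$ and $R\lesssim\sigma$, use the bound involving $R^2$ in Theorem 3.1. If $r^*=\sigma^2d/n_{\mathrm T}\le c_0\sigma^2$, then $J=d$ and the bound $\sigma^2d/n_{\mathrm T}$ applies.

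In the remaining case, $r^*=r_{\mathrm T}+r_{\mathrm S}(\sigma)\le c_0\sigma^2$. Let $j_1$ be the largest $j\in\{1,\dots,d\}$ with $\sigma^2j/n_{\mathrm T}\le L\delta_0^2\lambda_j$, or $0$ if there is none. For $j=\max\{k,j_1\}$, both $\sigma^2j/n_{\mathrm T}$ and $L\delta_0^2\lambda_{j+1}$ are at most $r_{\mathrm T}$. In particular $j\le c_0n_{\mathrm T}$, so $j\le J$, and (4) gives the claim. ∎

### B.3 Proof of Proposition 3.4

Let $\bar w_1,\dots,\bar w_T\in\{\pm k^{-1/2}\}^k$ cycle through the columns of a normalized Hadamard matrix. Then $\frac1T\sum_t\bar w_t\bar w_t^\top=I_k/k$. Fix $U\in\mathbb R^{d\times k}$ with orthonormal columns, and let $\theta_t=U\bar w_t$ for $t\le T$.

Put $r^2=\min\{k\delta_0^2,\sigma^2(d-k)/n_{\mathrm T}\}$. For $z$ with $U^\top z=0$ and $\|z\|\le r$, obtain $B_z$ from $U$ by replacing its first column with $\sqrt{1-\|z\|^2}\,Ue_1+z$. Then $B_z^\top B_z=I_k$.

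Set $w_t=B_z^\top\theta_t$ and $\delta_t=\theta_t-B_zw_t$, so that $B_z^\top\delta_t=0$. The vector $w_t$ is $\bar w_t$ with its first coordinate multiplied by $\sqrt{1-\|z\|^2}$. Hence

$$\|\delta_t\|=\|z\|/\sqrt k\le\delta_0,\qquad\tfrac34\le\|w_t\|^2\le1,\qquad WW^\top/T\succeq\tfrac3{4k}I_k .$$

Take $\theta^*=B_ze_1$, whose component orthogonal to $U$ is $z$. The source data do not depend on $z$. The target data have divergence at most

$$\frac{n_{\mathrm T}\|B_ze_1-Ue_1\|^2}{2\sigma^2}\le\frac{n_{\mathrm T}\|z\|^2}{\sigma^2}$$

from the model with $z=0$. This is at most $(d-k)/4$ on the ball of radius $r/2$. Apply Lemma C.1 on that ball. ∎

## Appendix C. Technical Lemmas

We use the following standard facts. The $\psi_i$-norm of $Z$ is the infimum of $b>0$ with $\mathbb E\exp(|Z/b|^i)\le2$.

- **(F1)** Let $X$ have $n$ independent rows drawn from $p$, and let $V$ be a fixed subspace of dimension $\ell$. If $n\ge C(\ell+\iota)$, then with probability at least $1-\zeta$, all $u\in V$ satisfy
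$$\big|\tfrac1n\|Xu\|^2-\|u\|_\Sigma^2\big|\le C'\sqrt{(\ell+\iota)/n}\,\|u\|_\Sigma^2\le\tfrac12\|u\|_\Sigma^2$$
(Vershynin, 2018, Theorem 4.6.1).
- **(F2)** We have $\|ZZ'\|_{\psi_1}\le\|Z\|_{\psi_2}\|Z'\|_{\psi_2}$, and centering increases either norm by at most a constant factor. Independent centered variables satisfy $\|\sum_iZ_i\|_{\psi_2}^2\lesssim\sum_i\|Z_i\|_{\psi_2}^2$. The average of $m$ independent centered variables with $\psi_1$-norm at most $b$ exceeds $x$ in absolute value with probability at most $2\exp(-cm\min\{x^2/b^2,x/b\})$ (Vershynin, 2018, Sections 2.6–2.8).
- **(F3)** The unit sphere of $\mathbb R^\ell$ has a $1/4$-net of size at most $9^\ell$. The operator norm of a matrix is at most twice the maximum of its bilinear form over two such nets (Vershynin, 2018, Sections 4.2 and 4.4).
- **(F4)** For $x>0$, both $\mathbb P(\chi_\ell^2>2\ell+3x)$ and $\mathbb P(\chi_\ell^2<\ell-2\sqrt{\ell x})$ are at most $e^{-x}$ (Laurent and Massart, 2000, Lemma 1).
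- **(F5)** If $Z\in\mathbb R^m$ has independent entries of $\psi_2$-norm at most $b$, then $\mathbb P(\|Z\|^2>b^2(m+x))\le e^{-x}$. This is Markov's inequality applied to $\mathbb E\exp(\|Z\|^2/b^2)\le2^m$.

The next lemma is a form of the continuum Fano inequality of Duchi and Wainwright (2013).

**Lemma C.1.** Let $z$ be uniform on a ball of radius $r>0$ in a Euclidean subspace of dimension $\ell\ge1$. Given $z$, let the data have law $\mathbb P_z$. Suppose $\mathrm{KL}(\mathbb P_z\|\mathbb P_0)\le\ell/2$ throughout the ball. Then every estimator satisfies $\mathbb P(\|\hat z-z\|>r/16)\ge1/2$.

*Proof.* Let $\pi$ be the probability that $\|\hat z-z\|\le r/16$. If the data were drawn from $\mathbb P_0$ independently of $z$, this event would have probability at most $16^{-\ell}$, by comparing volumes. The data processing inequality gives $\pi\ell\log16-\log2\le\ell/2$. Hence $\pi<1/2$. ∎

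**Lemma C.2.** Let $\mathsf M(\mu)=\frac12N(\mu,I)+\frac12N(-\mu,I)$. Then

$$\mathrm{KL}\big(\mathsf M(\mu)\,\|\,\mathsf M(\mu')\big)\lesssim\|\mu-\mu'\|^2\min\{1,\ \|\mu\|^2+\|\mu'\|^2\}.$$

*Proof.* By convexity, the divergence is at most $\|\mu-\mu'\|^2/2$. We may therefore assume $b=\max\{\|\mu\|,\|\mu'\|\}\le1$.

The density of $\mathsf M(\mu)$ relative to $N(0,I)$ is $f_\mu(y)=e^{-\|\mu\|^2/2}\cosh\langle\mu,y\rangle\ge e^{-1/2}$. Under $N(0,I)$, we have $\mathbb Ef_\mu f_{\mu'}=\cosh\langle\mu,\mu'\rangle$. Bounding the KL divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}\le\sqrt e\;\mathbb E(f_\mu-f_{\mu'})^2=\sqrt e\sum_{i\ge1}\frac{\|\mu^{\otimes2i}-\mu'^{\otimes2i}\|^2}{(2i)!}.$$

Telescoping gives $\|\mu^{\otimes2i}-\mu'^{\otimes2i}\|\le2i\,b^{2i-1}\|\mu-\mu'\|$. The sum is therefore $\lesssim b^2\|\mu-\mu'\|^2$. ∎
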